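# A short proof of homogeneous influence in social networks with stubborn agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acemoglu, Como, Fagnani, and Ozdaglar studied a gossip model in which every regular agent is influenced, directly or indirectly, by agents who never change their opinions. They proved that in a *highly fluid* network most agents have nearly the same stationary expected belief and, if all trust parameters equal one, nearly the same stationary variance. We give a short, self-contained proof of this theorem, with the same constants, for arbitrary directed networks. As in the original proof, the product $y$ of the mixing time and the stationary weight of the stubborn agents is assumed to be at most $e$.

The argument has two steps. A monotone limit constructs the stationary beliefs and identifies the moments in question. The deviation from homogeneity is then written as a telescoping series whose $j$-th term has norm at most $\min\{y,e^{-j}\}$, which gives the bound $y\log(e^2/y)$. We also remove the logarithm from the bound on the number of exceptional agents, for all tolerances of at least $2y\log(e^2/y)$.

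*MSC classification:* 91D30, 60K35, 60J10.

## 1. Introduction

A few individuals with fixed and conflicting opinions can keep a whole society from reaching agreement. Does their effect on a given person depend on where that person sits in the social network? Acemoglu, Como, Fagnani, and Ozdaglar [1] showed that, for most people, it hardly does, provided that the network is highly fluid. Roughly, this means that it mixes quickly relative to the weight of the stubborn agents. They called this phenomenon *homogeneous influence*, and their quantitative version of it [1, Theorem 4] is the subject of this paper.

The proof in [1] has three stages. The stationary beliefs are constructed using Perron–Frobenius theory, the Jordan form, and the Borel–Cantelli lemma. Their moments are then identified through differential equations and a pair of coupled Markov chains. Finally, the hitting distributions of a Markov chain are compared by coupling two hitting times, taking a union bound, and choosing a time horizon. In this paper, we replace these stages by two short arguments. No result of [1] is used.

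First, we observe that in the time-reversed product of the update matrices, the columns of the stubborn agents can only increase. This gives convergence in law, the expected beliefs, and, for unit trust parameters, the marginal laws, all at once. It takes the place of the first two stages.

Second, we prove the concentration estimate by linear algebra, without stopping times or a time horizon. The only property of the matrix $H$ of hitting probabilities that we use, besides its being stochastic, is that $H-PH$ vanishes on the rows of the regular agents, where $P$ is a stochastic matrix associated with the network. The function $y\log(e^2/y)$ in the definition of fluidity arises as the integral bound for $\sum_{j\ge0}\min\{y,e^{-j}\}$.

Third, as a complement not needed for the theorem, we show that for tolerances $\varepsilon\ge2y\log(e^2/y)$ the factor $\log(e^2/y)$ in the final bound can be replaced by $4$.

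Our tools are classical. Reversing the order of i.i.d. maps is the method surveyed by Diaconis and Freedman [4], and it is also the starting point in [1]. Our series is the usual solution of Poisson's equation by the fundamental matrix (Kemeny and Snell [6]). Estimating telescoping sums with Dobrushin's coefficient [5] is standard in the perturbation theory of Markov chains (Mitrophanov [7], Rudolf and Schweizer [9]). The two quantities that we compare, a loss of $y$ and a contraction by $1/e$ per mixing time, are the ones balanced probabilistically in [1].

Among later works, Como and Fagnani [3, Theorem 5] restate the estimate on expected beliefs for undirected networks, quoting it from [1]. In [2, Lemma 1] they adapt the coupling argument of [1] to perturbations of invariant measures. Ravazzi, Frasca, Tempo, and Ishii [8] prove convergence in law and ergodicity for a broader class of affine dynamics that are stable in the mean. We know of no earlier proof of the homogeneous influence theorem other than the original one.

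The paper is arranged as follows. Section 2 recalls the model, and Section 3 constructs the stationary beliefs. Section 4 states and proves the homogeneous influence theorem, and Section 5 concludes.

**Basic notation and terminology.** Probability distributions are row vectors, $\mathbf 1$ is the all-one column vector, and $F_v$ is row $v$ of a matrix $F$. A matrix, possibly rectangular, is *stochastic* if its rows are probability distributions. We put $\|z\|_{TV}:=\frac12\sum_i|z_i|$ and

$$\delta(F):=\max_{v,w}\|F_v-F_w\|_{TV}.$$

For probability distributions $\mu,\nu$, a real column vector $f$, and stochastic matrices $K,F$, one has the standard inequalities

$$|\mu f-\nu f|\le(\max f-\min f)\,\|\mu-\nu\|_{TV},\qquad \delta(KF)\le\delta(K)\,\delta(F).\tag{1}$$

To see them, normalize the positive and negative parts of $\mu-\nu$ to write $\mu-\nu=\|\mu-\nu\|_{TV}(\mu'-\nu')$ with probability distributions $\mu',\nu'$. Then use $(\mu'-\nu')F=\sum_{i,j}\mu'_i\nu'_j(F_i-F_j)$, with $F=f$ for the first inequality and with $\mu,\nu$ two rows of $K$ for the second.

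## 2. The model of belief evolution

We use the model of [1]. A set $\mathcal V$ of $n\ge2$ agents is partitioned into *regular* agents $\mathcal A$ and *stubborn* agents $\mathcal S$. Each directed link $(a,w)$ has $a\in\mathcal A$ and $w\in\mathcal V\setminus\{a\}$. It carries a *trust parameter* $\theta_{aw}\in(0,1]$ and a Poisson clock of rate $r_{aw}>0$. The clocks are independent of each other and of the initial beliefs.

Agent $v$ has belief $X_v(t)\in\mathbb R$ at time $t$. Each $s\in\mathcal S$ holds a fixed belief $x_s$. When the clock of $(a,w)$ rings, only the belief of $a$ changes, and it becomes

$$X_a(t)=(1-\theta_{aw})X_a(t^-)+\theta_{aw}X_w(t^-).\tag{2}$$

**Assumption 1.** From every regular agent there is a directed path to $\mathcal S$.

Let $Q\in\mathbb R^{\mathcal V\times\mathcal V}$ have entries $Q_{aw}:=\theta_{aw}r_{aw}$ on the links, all other off-diagonal entries zero, and zero row sums. By Assumption 1, the Markov chain with rate matrix $Q$ is almost surely absorbed in $\mathcal S$. Let $\gamma^v_s$ be the probability that it is absorbed at $s$ when started from $v$, and let $H\in\mathbb R^{\mathcal V\times\mathcal S}$ be the stochastic matrix with rows $\gamma^v$. Conditioning on the first jump gives

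$$QH=0.\tag{3}$$

## 3. Convergence in distribution and expected beliefs

The following result contains everything that we need about the dynamics. Its conclusions are due to [1].

**Theorem 1.** *Let Assumption 1 hold. Then $X(t)$ converges in distribution to a random vector $X$, whose law does not depend on the regular agents' initial beliefs, and*

$$\mathbb E[X_v]=\sum_s\gamma^v_sx_s,\qquad v\in\mathcal V.$$

*If all trust parameters equal $1$, then $X_v$ is distributed as $x_s$ with $s$ drawn from $\gamma^v$.*

*Proof.* We may assume $\mathcal A\ne\emptyset$, so that $r:=\sum_{(a,w)}r_{aw}>0$. By (2), the $k$-th update multiplies the belief vector by a stochastic matrix $M(k)$. These matrices are i.i.d., have mean $I+Q/r$, and are independent of $X(0)$ and of the number $N(t)$ of updates up to time $t$. Hence $X(t)=M(N(t))\cdots M(1)X(0)$ has the same law as $R(N(t))X(0)$, where

$$R(k):=M(1)M(2)\cdots M(k).$$

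For $s\in\mathcal S$ we have $M_{ss}(k+1)=1$, so $R_{vs}(k+1)\ge R_{vs}(k)$. Thus $R_{vs}(k)$ increases to a limit $\Gamma_{vs}$, and

$$\mathbb E[\Gamma_{vs}]=\lim_{k\to\infty}\big((I+Q/r)^k\big)_{vs}=\gamma^v_s,$$

because the chain with transition matrix $I+Q/r$ has the same jump probabilities as the chain with rate matrix $Q$.

The sum $\sum_s\Gamma_{vs}$ is at most $1$ and has mean $1$, so it equals $1$ almost surely. Since $R(k)$ is stochastic, its entries $R_{va}(k)$ with $a\in\mathcal A$ tend to $0$ almost surely. As $N(t)\to\infty$, the vector $R(N(t))X(0)$ converges almost surely to the vector with entries $X_v:=\sum_s\Gamma_{vs}x_s$. This proves the first claim.

If all trust parameters equal $1$, every $R(k)$ is a zero-one matrix. Then almost surely exactly one of the $\Gamma_{vs}$, $s\in\mathcal S$, equals $1$, and $\mathbb P(\Gamma_{vs}=1)=\mathbb E[\Gamma_{vs}]=\gamma^v_s$. ∎

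We call $X_v$ the *stationary belief* of agent $v$, and denote its variance by $\sigma_v^2$.

## 4. Homogeneous influence in highly fluid networks

We first recall the notion of fluidity and state the theorem. We then explain two conventions in the statement, and finally give the proof.

### 4.1. Fluidity and the homogeneous influence theorem

Let $\mathcal P$ be the set of irreducible, aperiodic stochastic matrices $P\in\mathbb R^{\mathcal V\times\mathcal V}$ such that, for some constants $\alpha_a>0$,

$$P_{aw}=\alpha_aQ_{aw},\qquad a\in\mathcal A,\ w\ne a.$$

Since the rows of both $P-I$ and $Q$ sum to zero, $(P-I)_a=\alpha_aQ_a$. So (3) gives

$$(PH)_a=H_a,\qquad a\in\mathcal A.\tag{4}$$

**Definition 1.** For $P\in\mathcal P$, let $\pi$ be its invariant distribution, and put $\pi_*:=\min_v\pi_v$ and $\pi(\mathcal S):=\sum_s\pi_s$. Define

$$\tau:=\min\Big\{k\ge0:\ \max_v\|(P^k)_v-\pi\|_{TV}\le\frac1{2e}\Big\},\qquad y:=\tau\pi(\mathcal S),\qquad \psi(P):=\frac{n\pi_*}{y\log(e^2/y)}.$$

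The *fluidity* $\Psi$ is the supremum of $\psi(P)$ over all $P\in\mathcal P$ with $y\le e$. A sequence of networks is *highly fluid* if $\Psi\to\infty$.

Note that $\tau\ge1$, because $n\ge2$. Let $\bar\gamma:=\pi H$. The *weighted-mean belief* $Z$ is distributed as $x_s$ with $s$ drawn from $\bar\gamma$. We write $\sigma_Z^2$ for its variance, and put $\Delta_*:=\max_sx_s-\min_sx_s$. The next statement is Theorem 4 of [1].

**Theorem 2.** *Let Assumption 1 hold, and let $P\in\mathcal P$ satisfy $y\le e$. For every $\varepsilon>0$,*

$$\frac1n\Big|\big\{v:\ |\mathbb E[X_v]-\mathbb E[Z]|>\Delta_*\varepsilon\big\}\Big|\le\frac1{\varepsilon\,\psi(P)}.\tag{5}$$

*If all trust parameters equal $1$, then also*

$$\frac1n\Big|\big\{v:\ |\sigma_v^2-\sigma_Z^2|>\Delta_*^2\varepsilon\big\}\Big|\le\frac1{\varepsilon\,\psi(P)}.\tag{6}$$

*Both bounds hold with $\Psi$ in place of $\psi(P)$ when $Z$ is defined from a matrix attaining the supremum or, more generally, from any limit point $\pi$ of the invariant distributions along a maximizing sequence.*

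Taking $\varepsilon=\Psi^{-1/2}$ shows that, in a highly fluid network, all but a vanishing fraction of the expected beliefs lie within $o(\Delta_*)$ of a common value.

### 4.2. Two conventions in the statement

We have made explicit two conventions that are implicit in [1]. The proof given there needs both, and the statement is false without them.

The first is the condition $y\le e$. The proof in [1] uses the time horizon $\tau\lfloor\log(e/y)\rfloor$, which is nonnegative exactly when $y\le e$. Some such restriction is necessary because $y\log(e^2/y)$ vanishes at $y=e^2$. The same function is truncated in [2].

**Example 1.** Take one regular agent, linked with equal rates and trust parameters to two stubborn agents with beliefs $0$ and $1$. Let $P=\beta I+\frac{1-\beta}3\mathbf 1\mathbf 1^{\mathrm T}$ with $\beta^{11}=3/(4e)$. Then $\pi$ is uniform and $\|(P^k)_v-\pi\|_{TV}=\frac23\beta^k$, so $\tau=11$ and $y=22/3$. Hence $0<1/\psi(P)\le e^2-y<0.06$, while $\mathbb E[Z]=1/2$. For $\varepsilon=1/4$, the left side of (5) is $2/3$ and the right side is less than $0.24$.

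The second convention is that $Z$, which depends on $P$, comes from the matrices that supply the bound. It cannot come from an unrelated member of $\mathcal P$. Indeed, making the chain increasingly lazy at any one stubborn agent $s$ keeps it in $\mathcal P$, concentrates $\pi$ on $s$, and drives $\mathbb E[Z]$ to $x_s$.

### 4.3. Proof of Theorem 2

Write $D_v:=\|\gamma^v-\bar\gamma\|_{TV}$. The theorem rests on one estimate.

**Lemma 1.** *Let Assumption 1 hold, and let $P\in\mathcal P$ satisfy $y\le e$. Then $\sum_v\pi_vD_v\le y\log(e^2/y)$.*

*Proof.* For $1<y\le e$ the right side exceeds $1$, so assume $y\le1$. Consider the norm $\|F\|_\pi:=\sum_v\pi_v\|F_v\|_{TV}$. The triangle inequality and $\pi P=\pi$ give $\|PF\|_\pi\le\|F\|_\pi$. Since $P^k\to\mathbf 1\pi$,

$$H-\mathbf 1\bar\gamma=\sum_{j\ge0}G(j),\qquad G(j):=P^{j\tau}H-P^{(j+1)\tau}H.$$

We bound each term in two ways.

On the one hand, $G(j)$ is the sum of the $\tau$ matrices $P^k(H-PH)$ with $j\tau\le k<(j+1)\tau$. By (4), the stochastic matrices $H$ and $PH$ differ only in the rows indexed by $\mathcal S$, so $\|H-PH\|_\pi\le\pi(\mathcal S)$. Hence $\|G(j)\|_\pi\le y$.

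On the other hand, $G(j)=F-P^\tau F$ with $F=P^{j\tau}H$, so each of its rows is an average of differences of rows of $F$. The definition of $\tau$ gives $\delta(P^\tau)\le1/e$. Hence, by (1), $\|G(j)\|_\pi\le\delta(F)\le e^{-j}$.

Therefore,

$$\sum_v\pi_vD_v=\|H-\mathbf 1\bar\gamma\|_\pi\le\sum_{j\ge0}\min\{y,e^{-j}\}\le y+\int_0^\infty\min\{y,e^{-t}\}\,\mathrm dt=y\log\frac{e^2}y.\qquad∎$$

*Proof of Theorem 2.* Lemma 1 and $\pi_v\ge\pi_*$ give

$$\frac1n\sum_vD_v\le\frac1{\psi(P)}.\tag{7}$$

Since $D_v$ is continuous in $\pi$, passing to the limit along a maximizing sequence gives (7) with $\Psi$ for the limit points in the statement. By Markov's inequality, it now suffices to prove

$$|\mathbb E[X_v]-\mathbb E[Z]|\le\Delta_*D_v,\qquad|\sigma_v^2-\sigma_Z^2|\le\Delta_*^2D_v,\tag{8}$$

the latter for unit trust parameters.

The first inequality follows from Theorem 1 and (1), with $f_s=x_s$. For the second, let $c\in[\min_sx_s,\max_sx_s]$. Theorem 1 and (1), with $f_s=(x_s-c)^2\in[0,\Delta_*^2]$, give

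$$\big|\mathbb E[(X_v-c)^2]-\mathbb E[(Z-c)^2]\big|\le\Delta_*^2D_v.$$

The minima of these two expectations over such $c$ are $\sigma_v^2$ and $\sigma_Z^2$, so they too differ by at most $\Delta_*^2D_v$. ∎

The theorem is now proved. Its bounds are vacuous for $\varepsilon\le y\log(e^2/y)$, since $n\pi_*\le1$. We close by showing that, from twice this threshold on, the logarithm is unnecessary. The truncation used is of the kind familiar from Doob's upcrossing inequality and Tanaka's formula.

**Proposition 1.** *Let Assumption 1 hold, let $P\in\mathcal P$ satisfy $y\le e$, and let $\varepsilon\ge2y\log(e^2/y)$. Then (5), and (6) when all trust parameters equal $1$, hold with right side $4y/(\varepsilon n\pi_*)$.*

*Proof.* Regard $D$ as a column vector, and let $\mathbf 1_{\mathcal S}$ be the indicator of $\mathcal S$. By (4), the triangle inequality, and $D\le1$, we have $D\le PD+\mathbf 1_{\mathcal S}$ entrywise. Iterating gives $D\le P^\tau D+b$, where $b:=\sum_{k=0}^{\tau-1}P^k\mathbf 1_{\mathcal S}$ is nonnegative and $\pi b=y$.

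Put $u:=(D-\varepsilon)_+$ and $g:=P^\tau u-u+b$, so that $\pi g=y$. If $D_v<\varepsilon$, then $u_v=0$ and so $g_v\ge0$. If $D_v\ge\varepsilon$, the identity $u=D-\varepsilon+(\varepsilon-D)_+$ gives

$$g_v\ \ge\ \big(P^\tau(\varepsilon-D)_+\big)_v\ \ge\ \pi(\varepsilon-D)_+-\frac{\varepsilon}{2e}\ \ge\ \varepsilon-\pi D-\frac\varepsilon{2e}\ \ge\ \frac\varepsilon4.$$

The second step uses (1) and the definition of $\tau$. The last uses $\pi D\le\varepsilon/2$, which holds by Lemma 1.

Thus $\pi(\{v:D_v\ge\varepsilon\})\le4y/\varepsilon$, and this set has at most $4y/(\varepsilon\pi_*)$ elements. By (8), it contains the sets in (5) and (6). ∎

## 5. Conclusion

We have derived the homogeneous influence theorem of [1] directly from the update rule, using a monotone limit and a telescoping series. Spectral estimates, moment equations, and coupled chains are not needed for it. The other results of [1], on ergodicity, persistent disagreement, and correlations between different agents, play no part in the argument and have not been reproved here.

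## References

[1] D. Acemoglu, G. Como, F. Fagnani, and A. Ozdaglar, *Opinion fluctuations and disagreement in social networks*, Math. Oper. Res. **38** (2013), 1–27. arXiv:1009.2653.

[2] G. Como and F. Fagnani, *Robustness of large-scale stochastic matrices to localized perturbations*, IEEE Trans. Netw. Sci. Eng. **2** (2015), 53–64. arXiv:1309.0158.

[3] G. Como and F. Fagnani, *From local averaging to emergent global behaviors: the fundamental role of network interconnections*, Systems Control Lett. **95** (2016), 70–76. arXiv:1509.08572.

[4] P. Diaconis and D. Freedman, *Iterated random functions*, SIAM Rev. **41** (1999), 45–76.

[5] R. L. Dobrushin, *Central limit theorem for nonstationary Markov chains. I*, Theory Probab. Appl. **1** (1956), 65–80.

[6] J. G. Kemeny and J. L. Snell, *Finite Markov Chains*, Van Nostrand, 1960.

[7] A. Yu. Mitrophanov, *Sensitivity and convergence of uniformly ergodic Markov chains*, J. Appl. Probab. **42** (2005), 1003–1014.

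[8] C. Ravazzi, P. Frasca, R. Tempo, and H. Ishii, *Ergodic randomized algorithms and dynamics over networks*, IEEE Trans. Control Netw. Syst. **2** (2015), 78–87. arXiv:1309.1349.

[9] D. Rudolf and N. Schweizer, *Perturbation theory for Markov chains via Wasserstein distance*, Bernoulli **24** (2018), 2610–2639.
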